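\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Extreme statistics in the quantum $1d$ Coulomb gas:\\ from the Tracy--Widom law to the classical jellium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ spinless fermions in a harmonic trap on the line, repelling through the one-dimensional Coulomb potential with strength $g>0$, at temperature $T\ge0$. We find all the limit laws of the position $x_{\max}$ of the rightmost particle as $N\to\infty$, allowing $g$ and $T$ to depend on $N$ in any way. At fixed $g$ and $T$ the limit belongs to a two-parameter family $F_{g,T}$, which also arises for slowly varying, uniformly convex traps of bounded curvature. The other limits form the boundary of this family. They are the edge law of the classical jellium, the Gaussian, the Tracy--Widom law, its finite temperature deformation and the Gumbel law. At weak coupling we obtain the centring and the scale explicitly, however large $N$ is. In particular, in the ground state of the infinite system the rightmost particle lies a distance $\pi/(\sqrt3\,g)$ beyond its lattice site as $g\to0$, with Tracy--Widom fluctuations of width $(\sqrt3\,g/2\pi)^{1/3}$. The proofs rest on a sum rule and on a coupling with a free Fermi gas whose error does not grow with $N$.
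\end{abstract}

\section{Introduction}

Only a few limit laws are known for the maximum of strongly correlated random variables. The most studied is the Tracy--Widom (TW) law $\mathcal F_2$ of the largest eigenvalue in the Gaussian Unitary Ensemble (GUE) \cite{TW}. It also describes the rightmost of $N$ noninteracting fermions in the ground state of a harmonic trap \cite{Eisler,Dean}. On heating these fermions, $\mathcal F_2$ is deformed into
\begin{equation}\label{airy}
\mathcal A_\tau(s)=\det(1-K_\tau)_{L^2(s,\infty)},\qquad
K_\tau(t,t')=\int_{-\infty}^{\infty}\frac{\Ai(t+u)\Ai(t'+u)}{1+\ee^{-u/\tau}}\,du ,
\end{equation}
where $\tau$ is a reduced temperature and $\mathcal A_0=\mathcal F_2$. At still higher temperature one reaches the Gumbel law \cite{Dean,Johansson,LW}. The determinant (\ref{airy}) appears in the solution of the Kardar--Parisi--Zhang equation as well \cite{ACQ}.

A different law was found by Dhar, Kundu, Majumdar, Sabhapandit and Schehr \cite{DharPRL,Dhar} in the classical $1d$ Coulomb gas, or jellium, where the pair potential is $-|x|$. After ordering the charges, they expressed $x_{\max}$ through the first of $N$ independent standard Gaussians $\xi_i$, conditioned on $\xi_{i+1}<\xi_i+4\alpha$ for all $i$. Here $\alpha$ is the coupling. The limiting distribution function $F_\alpha$ of $\xi_1$ solves an equation going back to Baxter \cite{Baxter},
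\begin{equation}\label{baxter}
F_\alpha'(x)=A(\alpha)\,\ee^{-x^2/2}F_\alpha(x+4\alpha).
\end{equation}
They showed that $F_\alpha$ is not the TW law, and asked how universal it is. Within classical mechanics, this question has been pursued for other traps and backgrounds \cite{Rojas,CGJ} and, numerically, for power law repulsions \cite{Kethepalli}.

The laws $\mathcal F_2$ and $F_\alpha$ come from two different kinds of repulsion, the Pauli principle and the electric charge. Charged fermions feel both. It is therefore natural to ask whether the two laws are limits of one family, describing the edge of the \emph{quantum} jellium. The bulk of this model is known to crystallise. Brascamp and Lieb proved this at low density \cite{BL}, and Jansen and Jung at every density and positive temperature, using a transfer operator on paths \cite{JJ}. At the edge, Airy behaviour is a standard approximation for electron gases \cite{KM}, and there is evidence that the TW law survives interactions of short range \cite{Stephan}. The Coulomb force in one dimension does not decay at all. Moreover, as we shall see, every fixed charge destroys the TW law when $N\to\infty$.

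This paper has two aims:
\begin{itemize}
\item to construct the edge law of the quantum jellium at every charge and temperature, the ground state included, and to show that it is the same for a class of convex traps;
\item to find, for the harmonic trap, every other limit that occurs when the charge and the temperature vary with $N$.
\end{itemize}
Both $\mathcal F_2$ and $F_\alpha$ are among these limits. The main difficulty is that the interaction is never a small perturbation of a large system, since it changes the energy by an amount proportional to $N$. We get round this by comparing forces rather than energies.

\section{The model and a summary of the results}\label{summary}

In units where $\hbar$, the mass and the trap frequency equal one, the Hamiltonian is
\begin{equation}\label{H}
H_N=\sum_{i=1}^N\Big(-\frac12\frac{\partial^2}{\partial x_i^2}+\frac{x_i^2}{2}\Big)-\frac g2\sum_{i<j}|x_i-x_j|,\qquad g>0,
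\end{equation}
acting on antisymmetric functions. The positions have density proportional to $\ee^{-H_N/T}(x,x)$, or to the square of the ground state if $T=0$. We label them so that $x_{\max}=x_1>\dots>x_N$, and put
\begin{equation}
X_i=x_i-\frac{g(N-1)}2,\qquad \sigma^2=\frac12\coth\frac1{2T},\qquad \gamma=\frac g\sigma .
\end{equation}
Thus $\sigma^2$ is the variance of a single trapped particle, $\max(\frac12,T)\le\sigma^2\le\frac12+T$, and $\gamma$ is the dimensionless coupling. We write $Q$ for the upper tail of the standard Gaussian and $u_\pm=\max(\pm u,0)$.

\medskip\noindent
a) \emph{Fixed charge and temperature.}

\begin{theorem}\label{thm1}
Let $g>0$ and $T\ge0$. Below, $C$ depends only on a positive lower bound for $\gamma$.

{\rm(1)} The law of $X_1$ lies within Wasserstein distance $C\sigma/\sqrt N$ of a law $F_{g,T}$, which depends continuously on $(g,T)$. For $y\ge C\sigma$,
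\begin{equation}\label{tails}
Q(y/\sigma)\le 1-F_{g,T}(y)\le \ee^{-(y-C\sigma)^2/2\sigma^2},\qquad
F_{g,T}(-y)\le \ee^{-(y-C\sigma)^3/6g\sigma^2}.
\end{equation}

{\rm(2)} Replace $x^2/2$ in Eq.~{\rm(\ref{H})} by a $C^2$ trap $V_N$ with $0<\kappa\le V_N''\le K$, where $\kappa$ and $K$ are fixed. Define $b_N$ by $V_N'(b_N)=g(N-1)/2$, and suppose that $V_N''(b_N+y)\to\omega^2$ locally uniformly in $y$. Then $\sqrt\omega\,(x_{\max}-b_N)$ converges in law to $F_{g\omega^{-3/2},\,T/\omega}$.
\end{theorem}

Part (2) covers $V_N(x)=N^2v(x/N)$ for every $C^2$ function $v$ with $\kappa\le v''\le K$. The right tail in Eq.~(\ref{tails}) shows that $F_{g,T}$ is not a TW law, and the left tail shows that it is not Gaussian.

\medskip\noindent
b) \emph{All the limits in the harmonic trap.} The description of weak coupling involves the density and the pressure of the ideal Fermi gas at chemical potential $v$,
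\begin{equation}
\rho(v)=\int f_T\Big(\frac{p^2}2-v\Big)\frac{dp}{2\pi},\qquad P(v)=\int_{-\infty}^v\rho(v')\,dv',\qquad f_T(u)=\frac1{1+\ee^{u/T}},
\end{equation}
with $f_0=\mathbf 1_{u<0}$. Let $\phi(v)=v-gP(v)$, and let $\mu_\infty$ solve $\rho(\mu_\infty)=1/g$. We define $\mu<\mu_\infty$ and $\varphi$ by
\begin{equation}\label{mu}
N=\sqrt2\int_{-\infty}^{\mu}\frac{\rho(v)\,dv}{\sqrt{\phi(\mu)-\phi(v)}},\qquad \varphi=\phi(\mu).
\end{equation}
Substituting $v=\mu-z$ and using the concavity of $\phi$, one sees that the integral increases continuously from $0$ to $\infty$ as $\mu\uparrow\mu_\infty$, strictly where it is positive. So $\mu$ is well defined. Finally let $\tau_N=T/\varphi^{1/3}$ if $\varphi>0$, and $\tau_N=\infty$ otherwise.

\begin{theorem}\label{thm2}
In the model {\rm(\ref{H})} let $N\to\infty$, with $g>0$ and $T\ge0$ depending on $N$. The following limits hold in law.
\begin{itemize}
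\item[\rm(i)] If $(g,T)\to(\bar g,\bar T)\in(0,\infty)\times[0,\infty)$, then $X_1\to F_{\bar g,\bar T}$.
\item[\rm(ii)] If $T\to\infty$ and $\gamma\to4\alpha\in(0,\infty)$, then $X_1/\sigma\to F_\alpha$.
\item[\rm(iii)] If $\gamma\to\infty$, then $X_1/\sigma$ tends to the standard Gaussian.
\item[\rm(iv)] If $\gamma\to0$ and $\tau_N\to\tau\in[0,\infty)$, then $\varphi\to\infty$ and
\begin{equation}
\sqrt2\,\varphi^{1/6}\big(X_1-\sqrt{2\varphi}\big)\to\mathcal A_\tau .
\end{equation}
\item[\rm(v)] If $\gamma\to0$ and $\tau_N\to\infty$, then $\nu=T\ee^{\varphi/T}\to\infty$. If $x_*$ solves $\nu\,Q(x_*/\sqrt T)=1$, then $x_*(X_1-x_*)/T$ tends to the Gumbel law $\exp(-\ee^{-s})$.
\end{itemize}
\end{theorem}

Every sequence of parameters has a subsequence of one of these five kinds. Hence, up to shift and scale, $x_{\max}$ has no other nondegenerate limit law.

In cases (iv) and (v) the edge is that of free fermions in the bare trap with chemical potential $\varphi$. No relation between $N$ and $\gamma$ is required. We may thus take $N$ so large that, by Theorem~\ref{thm1}, both statements hold for the law $F_{g,T}$ itself, with $\varphi=\mu_\infty-gP(\mu_\infty)$. This is the free energy per particle of the ideal Fermi gas of density $1/g$. At $T=0$ it equals $\pi^2/6g^2$, so that
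\begin{equation}\label{TWlimit}
\lim_{g\to0}F_{g,0}\bigg(\frac{\pi}{\sqrt3\,g}+\Big(\frac{\sqrt3\,g}{2\pi}\Big)^{1/3}s\bigg)=\mathcal F_2(s).
\end{equation}
The infinite system therefore has the edge of a GUE matrix of size $\pi^2/6g^2$. In the nondegenerate regime $Tg^2\to\infty$ the same formula gives $\nu/\sqrt{2\pi}\sim1/(\ee\gamma)$. This agrees with Baxter's asymptotics $A(\alpha)\sim1/(4\ee\alpha)$ in Eq.~(\ref{baxter}).

\medskip\noindent
c) \emph{The next particles and the gap.}

\begin{theorem}\label{thm3}
In Theorem~\ref{thm1}, and in cases {\rm(i), (ii), (iv), (v)} of Theorem~\ref{thm2}, any fixed number of rightmost particles converge jointly under the same shift and scaling. The limit is the edge of the classical jellium in {\rm(ii)}, the determinantal process with kernel $K_\tau$ in {\rm(iv)}, and the Poisson process of intensity $\ee^{-s}$ in {\rm(v)}.
\end{theorem}

In particular the rescaled gap $x_1-x_2$ follows the law computed in \cite{Dhar} in case (ii), the GUE law in case (iv) with $\tau=0$, and the exponential law in case (v).

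\section{Basic properties of the quantum jellium}

\subsection{A chain of oscillators}

An antisymmetric function is determined by its restriction to the sector $x_1>\dots>x_N$, and vanishes on the boundary. In this sector the potential energy in Eq.~(\ref{H}) equals $\frac12\sum_i[X_i+g(i-1)]^2$ up to a constant, just as in the classical case \cite{Baxter,Dhar}.

More generally, let $V_1,\dots,V_n$ be $C^2$ potentials whose second derivatives lie between two positive constants. We denote by $\mathsf P[V]$ the law of the positions at temperature $T$ for the operator $\sum_i[-\frac12\partial_i^2+V_i(x_i)]$ on the ordered sector, with Dirichlet conditions. A \emph{chain} with spacings $\bg=(g_1,\dots,g_{n-1})$ is the case $V_i=\frac12(x-a_i)^2$ with $a_1=0$ and $a_i-a_{i+1}=g_i$. Its displacements are $\xi_i=X_i-a_i$. We write $g^{(\ell)}$ for $\ell$ spacings equal to $g$, so that our gas is the chain $g^{(N-1)}$.

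Let $T>0$, and let $\xi_i(t)$ be independent stationary Ornstein--Uhlenbeck loops of period $1/T$ and variance $\sigma^2$. By the Feynman--Kac formula, the displacements are the values $\xi_i(0)$ conditioned on the event
\begin{equation}
\Omega(\bg)=\{\xi_{i+1}(t)<\xi_i(t)+g_i\ \text{ for all } i,t\}.
\end{equation}
The free energy exceeds that of independent oscillators by
\begin{equation}
\Phi(\bg)=-T\ln\Prob\Omega(\bg).
\end{equation}
We allow the limit $g_i=\infty$, which cuts the chain into two independent pieces. Chains of different lengths are compared by appending infinite spacings to the shorter one.

As in \cite{BL}, we use the convexity of $\Omega(\bg)$. By Pr\'ekopa's theorem $\Phi$ is convex, and the density of the displacements is a Gaussian of variance $\sigma^2$ times a log-concave function. Gaussian concentration \cite{Ledoux} then gives, for every vector $u$,
\begin{equation}\label{conc}
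\Prob\Big[\sum_iu_i(\xi_i-\av{\xi_i})\ge |u|^2\Big]\le \ee^{-|u|^2/2\sigma^2}.
\end{equation}

For fixed $n$, the law of $(\xi_i/\sigma)$ is a continuous function of $\bg/\sigma\in(0,\infty)^{n-1}$ and of $T\in[0,\infty]$. At $T=0$ this holds because the ground state is simple and isolated. At $T=\infty$ it holds because the loops $\xi_i(t/T)/\sigma$ converge to constant standard Gaussian paths, so that the limit is the classical chain. Bounds on these laws that are uniform in $T\in(0,\infty)$ therefore extend to both endpoints.

\subsection{A comparison of forces}

The following lemma bounds the distance between two gases by the largest mismatch of their forces. Its proof uses a synchronous coupling of Langevin dynamics, a device familiar from gradient interface models \cite{FS}. When the mismatch has a fixed sign, it reduces to the usual monotonicity of nonintersecting paths \cite{CH}.

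\begin{lemma}\label{compare}
Let $T\ge0$ and $V_i''\ge\kappa>0$. Then $X\sim\mathsf P[V]$ and $Y\sim\mathsf P[U]$ can be coupled so that, for both signs,
\begin{equation}\label{cmp}
\kappa\av{\max_i\,(X_i-Y_i)_\pm}\le\av{\max_i\,\big(U_i'(Y_i)-V_i'(Y_i)\big)_\pm}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T>0$, $\varepsilon=1/(pT)$ and $\lambda>0$. On arrays $x_i(t)$, $t\in\mathbb Z/p\mathbb Z$, consider the probability density proportional to $\ee^{-\varepsilon S_V}$, where
\[
S_V=\sum_{t,i}\Big[\frac{(x_i(t+1)-x_i(t))^2}{2\varepsilon^2}+V_i(x_i(t))\Big]+\lambda\sum_{t}\sum_{i<n}\big(x_{i+1}(t)-x_i(t)\big)_+^2 .
\]
Let $p\to\infty$ and then $\lambda\to\infty$. By the Feynman--Kac formula the density of $x(0)$ converges to that of $\mathsf P[V]$. It is bounded by a fixed Gaussian, because the potentials grow quadratically. Since $U_i'-V_i'$ grows at most linearly, it is enough to prove Eq.~(\ref{cmp}) for these discrete measures and to take a weak limit of the couplings.

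Run the stationary processes $dX=-\nabla S_V\,ds+\sqrt{2/\varepsilon}\,dw$ and $dY=-\nabla S_U\,ds+\sqrt{2/\varepsilon}\,dw$, with the same Brownian motion $w$ and independent initial values. The difference $D=X-Y$ obeys
\[
\partial_sD_i=\varepsilon^{-2}\Delta D_i+\sum_{j=i\pm1}c_{ij}(D_j-D_i)-q_iD_i+U_i'(Y_i)-V_i'(Y_i).
\]
Here $\Delta$ is the discrete Laplacian in $t$, and convexity gives $c_{ij}\ge0$ and $q_i\ge\kappa$. Put $m(t)=\max_i(D_i(t))_+$ and $r(t)=\max_i(U_i'(Y_i(t))-V_i'(Y_i(t)))_+$. The sum over $j$ is nonpositive at a maximising label. Hence, for almost every $s$,
\[
\partial_sm\le\varepsilon^{-2}\Delta m-\kappa m+r .
\]
Summing over $t$ removes the Laplacian. By stationarity and cyclic symmetry, $\av{r(t)}$ depends on neither $s$ nor $t$, and $\av{m(t)}$ does not depend on $t$. Therefore $\limsup_{s\to\infty}\kappa\av{m(0)}\le\av{r(0)}$. The negative parts are treated in the same way, and any weak limit as $s\to\infty$ is a suitable coupling. The case $T=0$ follows by letting $T\to0$, as second moments stay bounded.
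\end{proof}

For chains, $U_i'-V_i'$ is a difference of centres. So \emph{moving any of the centres to the right moves all the particles to the right}, in the stochastic order. In particular, appending particles on the left pushes the others to the right.

\subsection{A sum rule}

Let $T>0$ and $e_k(\bg)=\sum_{i\le k}\av{\xi_i}$. One can increase $g_k$ either by moving $a_{k+1},a_{k+2},\dots$ to the left, or by moving $a_1,\dots,a_k$ to the right. By monotonicity, the first way shows that $e_k$ is nonincreasing in $g_k$, and the second that its slope is at least $-k$. The second way also gives $\partial\Phi/\partial g_k=-e_k$. Hence the free energy of the $k$th bond is
\begin{equation}\label{sumrule}
J_k(\bg):=\Phi(\bg)-\Phi(\bg)\big|_{g_k=\infty}=\int_0^\infty e_k(g_1,\dots,g_k+h,\dots)\,dh .
\end{equation}

Suppose that $\bg'\le\bg$ entrywise, with equality in the first $k-1$ entries. The two laws of $(\xi_1,\dots,\xi_k)$ are then ordered. Their Wasserstein distance for the $\ell^1$ norm is thus $d_k(\bg',\bg)=e_k(\bg')-e_k(\bg)$. The difference of the two integrands in Eq.~(\ref{sumrule}) is nonnegative, $k$-Lipschitz, and equal to $d_k$ at $h=0$. Consequently
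\begin{equation}\label{dk}
d_k(\bg',\bg)^2\le2k\,[J_k(\bg')-J_k(\bg)].
\end{equation}
We write $\delta=J_1$ for the cost of adding the rightmost particle. It is nonincreasing in every spacing, and
\begin{equation}\label{Jk}
J_k(\bg)=\sum_{j\le k}\delta(g_j,g_{j+1},\dots)-\Phi(g_1,\dots,g_{k-1}).
\end{equation}

To bound $\delta$, confine each loop to its own cell. This gives
\[
\sum_{j\le\ell}\delta(g^{(j)})=\Phi(g^{(\ell)})\le(\ell+1)B(g),\qquad B(g)=-T\ln\Prob\big[\sup_t|\xi_1(t)|<g/2\big].
\]
The terms of the sum increase with $j$, so each is at most $B(g)$. If all the spacings of a chain are at least $g_0$, we conclude that
\begin{equation}\label{moments}
\delta(\bg)\le B(g_0),\qquad |\av{\xi_i}|\le\sqrt{2B(g_0)}\quad\text{for all } i.
\end{equation}
For the second bound, remove the particles to the right of the $i$th, which increases $\xi_i$. Then apply Eq.~(\ref{dk}) with $k=1$, comparing with a single free oscillator. Reflection gives the bound from below.

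The quantity $B(g)$ is the free energy needed to confine one oscillator to a box. Hence $B(\gamma\sigma)/\sigma^2$ is continuous in $T\in[0,\infty]$, with value $-\ln[1-2Q(\gamma/2)]$ at infinity, and it decreases to $0$ as $\gamma\to\infty$. By compactness and Dini's theorem,
\begin{equation}\label{B}
\sup_T\frac{B(\gamma\sigma)}{\sigma^2}\ \text{ is finite for every }\gamma>0\text{ and tends to }0\text{ as }\gamma\to\infty .
\end{equation}

\section{Distribution of $x_{\max}$ at finite and strong coupling}

\subsection{The edge forgets the distant particles}

\begin{lemma}\label{local}
Let $g\ge g_0=\gamma_0\sigma$, and let $\mathbf h$ be any finite sequence of spacings not smaller than $g_0$. For $\ell\ge2k$,
\[
d_k\big((g^{(\ell)},\mathbf h),\,g^{(\ell)}\big)\le Ck\sigma/\sqrt\ell ,
\]
where $C$ depends only on $\gamma_0$.
\end{lemma}

\begin{proof}
We may take $T>0$. By Eqs.~(\ref{dk}) and (\ref{Jk}) it suffices to show, for all $\ell\ge1$, that
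\begin{equation}\label{goal}
\delta(g^{(\ell)},\mathbf h)-\delta(g^{(\ell)})\le C\sigma^2/\ell .
\end{equation}

\emph{A long bond is cheap.} We claim that there is $h=C\sigma$ such that
\begin{equation}\label{cut}
J_r(\bg)\le C\sigma^2\quad\text{if all spacings are at least } g_0/2\text{ and } g_r\ge h .
\end{equation}
Let $\Gamma$ be the Gibbs state with the constraint between $r$ and $r+1$ removed. Let $\mathcal G$ be the corresponding free energy functional, which $\Gamma$ minimises. Take smooth functions $\chi_1,\chi_2$ of $(x_r-x_{r+1})/\sigma$ with $\chi_1^2+\chi_2^2=1$, where $\chi_1=0$ below $0$ and $\chi_1=1$ above $1$. Write $\chi_j\Gamma\chi_j=p_j\Gamma_j$ with normalised states $\Gamma_j$. By Eqs.~(\ref{conc}), (\ref{moments}) and (\ref{B}), $p_1\ge1/2$ once $h/\sigma$ is large enough.

The IMS localisation formula shows that the energy of $\sum_jp_j\Gamma_j$ exceeds that of $\Gamma$ by at most $C/\sigma^2$. The map $\Gamma\mapsto\sum_j\chi_j\Gamma\chi_j$ is unital and trace preserving, so the entropies satisfy $S(\Gamma)\le S(\sum_jp_j\Gamma_j)\le\sum_jp_jS(\Gamma_j)+\ln2$. Therefore
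\[
\sum_jp_j\,[\mathcal G(\Gamma_j)-\mathcal G(\Gamma)]\le C/\sigma^2+T\ln2\le C\sigma^2 .
\]
Both brackets are nonnegative. The first is at least $J_r$, because $\Gamma_1$ satisfies the missing constraint. This proves Eq.~(\ref{cut}).

\emph{Averaging over the position of the long bond.} By Eq.~(\ref{moments}) we may assume $\ell\ge2h/g_0$. For $u\ge g_0/2$ define
\[
\delta_j^+(u)=\lim_{n\to\infty}\delta(u^{(j)},g_0^{(n)}),\qquad
\Psi_u(j)=\sum_{i\le j}\delta_i^+(u)=\lim_{n\to\infty}\big[\Phi(u^{(j)},g_0^{(n)})-\Phi(g_0^{(n)})\big].
\]
The first limit is increasing and bounded. Monotonicity shows that $\delta_j^+(g)$ is nonincreasing in $j$, and that $\delta(g^{(\ell)},\mathbf h)\le\delta_\ell^+(g)$.

Put $u=g-h/\ell$. The vector $g^{(\ell)}$ is the average over $r=1,\dots,\ell$ of the vectors $(u^{(r-1)},u+h,u^{(\ell-r)})$. The convexity of $\Phi$ and Eq.~(\ref{cut}) give
\[
\Psi_g(\ell)\le\frac1\ell\sum_{r=1}^\ell\big[\Phi(u^{(r-1)})+\Psi_u(\ell-r)\big]+C\sigma^2 .
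\]
As a function of $u\in[g/2,g]$, each bracket is convex and lies between $0$ and $\ell B(g_0/2)$. Replacing $u$ by $g$ thus costs at most $2hB(g_0/2)/g\le C\sigma^2$. Next, $\Psi_g(\ell)-\Psi_g(\ell-r)\ge r\delta_\ell^+(g)$ and $\Phi(g^{(r-1)})\le r\delta(g^{(\ell)})$. We obtain $\frac12(\ell+1)[\delta_\ell^+(g)-\delta(g^{(\ell)})]\le C\sigma^2$, which implies Eq.~(\ref{goal}).
\end{proof}

\subsection{The limit law and its tails}

By Lemma~\ref{local}, the laws of $X_1=\xi_1$ form a Cauchy sequence in $N$, with the rate stated in Theorem~\ref{thm1}. We call the limit $F_{g,T}$. After division by $\sigma$ the convergence is uniform in $\gamma\ge\gamma_0$ and $T\in[0,\infty]$. Continuity at fixed $N$ therefore passes to the limit. This proves the continuity of $F_{g,T}$ and cases (i) and (ii) of Theorem~\ref{thm2}.

By Eqs.~(\ref{dk}) and (\ref{moments}), the law of $\xi_1$ is within distance $\sqrt{2B(g)}$ of that of a free oscillator. Together with Eq.~(\ref{B}) this proves case (iii).

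The variable $\xi_1$ dominates a free oscillator, which is the first inequality in Eq.~(\ref{tails}). The second follows from Eqs.~(\ref{conc}) and (\ref{moments}). For the third, $X_1\le-y$ forces $\xi_i\le-y+g(i-1)$ for every $i$. We apply Eq.~(\ref{conc}) with $u_i=-(y-C\sigma-g(i-1))_+$, for which $|u|^2\ge(y-C\sigma)^3/3g$ when $N$ is large. This completes part (1) of Theorem~\ref{thm1}.

\subsection{Other traps}\label{traps}

By rescaling we may take $\omega=1$, so that $\kappa\le1\le K$. We measure positions from $b_N$. The gas has law $\mathsf P[V]$ with $V_i'(y)=u_N(y)+g(i-1)$, where $\kappa\le u_N'\le K$ and $u_N(y)\to y$ locally uniformly.

Fix $0<\varepsilon<g/2$ and $\ell$. Let $Y_i=a_i+\xi_i$ be the chain of $N$ particles whose first $\ell$ spacings are $g-\varepsilon$ and whose other spacings are $g/(2K)$. The mismatch in Lemma~\ref{compare} is $r_i=\xi_i-u_N(Y_i)-g(i-1)$. For $i\le\ell+1$,
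\[
r_i=-\varepsilon(i-1)+[Y_i-u_N(Y_i)].
\]
For $i>\ell+1$ and large $N$, the bound $u_N'\le K$ gives
\[
r_i\le(K+1)|\xi_i|-u_N(a_{\ell+1})+\tfrac g2(i-1-\ell)-g(i-1)\le(K+1)|\xi_i|+1-\varepsilon(i-1).
\]
By Eqs.~(\ref{conc}) and (\ref{moments}), the $\xi_i$ have Gaussian tails uniformly in $i$, $\ell$ and $N$. Hence $\av{\max_i(r_i)_+}\to0$ when first $N\to\infty$ and then $\ell\to\infty$. In the same limit $Y_1\to F_{g-\varepsilon,T}$, by Lemma~\ref{local}. Lemma~\ref{compare} now shows that $x_{\max}-b_N$ is asymptotically dominated by $F_{g-\varepsilon,T}$.

With the spacings $g+\varepsilon$ and $2g/\kappa$ the inequalities are reversed, and $x_{\max}-b_N$ asymptotically dominates $F_{g+\varepsilon,T}$. Letting $\varepsilon\to0$ proves part (2) of Theorem~\ref{thm1}.

\section{Distribution of $x_{\max}$ at weak coupling}

Throughout this section $N\to\infty$ and $\gamma\to0$. The constants $c,C>0$ do not depend on $N$, and $a\asymp b$ means $ca\le b\le Ca$. We shall squeeze the jellium between two free Fermi gases in the Thomas--Fermi potential.

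\subsection{The Thomas--Fermi potential}

With $\mu$ as in Eq.~(\ref{mu}), let $U$ solve
\begin{equation}
U''=1-g\rho(-U),\qquad U(y_c)=-\mu,\quad U'(y_c)=0,\qquad y_c=-gN/2 .
\end{equation}
It is even about $y_c$, and $0<1-g\rho(\mu)\le U''\le1$. Multiplying by $U'$ and integrating gives
\begin{equation}\label{first}
\tfrac12U'^2=U+\varphi+gP(-U)\le U+\mu .
\end{equation}
This first integral is the Thomas--Fermi form of the Budd--Vannimenus sum rule for a jellium surface \cite{BV}. Put
\[
n_a(y)=\int_y^\infty\rho(a-U(x))\,dx .
\]
By Eq.~(\ref{first}), the definition (\ref{mu}) says that $n_0(-\infty)=N$. It follows that
\begin{equation}\label{Uprime}
U'(y)=y+g\,n_0(y),\qquad U(y)=\frac{y^2}2-\varphi-g\int_y^\infty n_0(x)\,dx ,
\end{equation}
where the constant $\varphi$ is read off from Eq.~(\ref{first}) as $y\to\infty$.

We need three scales,
\begin{equation}
E=\mu_++T,\qquad M=\int\rho(\mu-y^2/2)\,dy=T\ln(1+\ee^{\mu/T}),\qquad\theta=T+E^{1/3},
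\end{equation}
with $M=\mu$ at $T=0$. They measure the kinetic energy in the bulk, the number of particles in the surface layer, and the energy scale at the edge. The ideal gas satisfies
\begin{equation}\label{ideal}
\rho(\mu)\asymp\frac M{\sqrt E},\qquad\rho'(v)\ge\frac{c\,\rho(v)}{v_++T},\qquad P(v)\le\big(\tfrac34v_++CT\big)\rho(v)
\end{equation}
wherever $\rho>0$. Indeed, by scaling these are statements about functions of $v/T$, and they follow from the Boltzmann and degenerate asymptotics as $v/T\to\mp\infty$.

We have $M\le E$. Moreover $M\asymp E$ if $\mu\ge T$, while $E\le2T$ otherwise. Since $U''\le1$ we also have $M\le N$. Let us check that $M\to\infty$. If $g\rho(\mu)\le1/2$, then $U''\ge1/2$ and $N\le\sqrt2M$. Otherwise $M\ge c\sqrt E/g$, so that $M\ge c\max(\sqrt T/g,\,1/g^2)$, which diverges as $\gamma\to0$. Using $g\rho(\mu)<1$, we also get
\begin{equation}\label{scales}
g\le C\frac{\sqrt E}M,\qquad\theta\ge cEM^{-2/3},\qquad\mu-\tfrac34\mu_+-CT\le\varphi\le\mu .
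\end{equation}

\subsection{Counting free fermions}

Let $\mathsf h=-\frac12\partial^2+U$ on the line. Let $\mathsf h_y$ be the same operator on $(y,\infty)$ with a Dirichlet condition, and $\Pi_y$ the projection onto $L^2(y,\infty)$. Put
\[
\eta=M^{-1/10}\theta,\qquad L(y)=\ln(M+n_0(y)).
\]

\begin{lemma}\label{count}
For all $y$ and all $|a|\le\eta$,
\begin{align}
|\Tr f_T(\mathsf h_y-a)-n_a(y)|&\le C\ln(2+n_a(y)),\label{weyl}\\
\|\Pi_yf_T(\mathsf h-a)\Pi_y-f_T(\mathsf h_y-a)\|_1&\le CL(y),\label{decouple}
\end{align}
where $\|\cdot\|_1$ is the trace norm.
\end{lemma}

\begin{proof}
Let $Z(\lambda)$ be the number of eigenvalues of $\mathsf h_y$ below $\lambda$. It equals the number of zeros in $(y,\infty)$ of the solution at energy $\lambda$ that vanishes at $y$. Let $I=\{x>y:U(x)<\lambda\}$, $p=\sqrt{2(\lambda-U)}$ and $S(\lambda)=\int_Ip$. There are at most two zeros outside $I$. On $I$ the function $p$ is concave, so $p_{\max}|I|\le2S$.

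On the interval where $p\ge p_{\max}/(2+S)$, the Pr\"ufer phase obeys $\vartheta'=p+(p'/2p)\sin2\vartheta$, and the variation of $\ln p$ is at most $2\ln(2+S)$. On the rest of $I$ we have $p|I|\le2$, so that both $\int p$ and the number of zeros are bounded there. Hence
\begin{equation}\label{sturm}
|Z(\lambda)-S(\lambda)/\pi|\le C\ln(2+S(\lambda)).
\end{equation}
Integrating against the probability measure $-df_T(\lambda-a)$ and using Jensen's inequality gives Eq.~(\ref{weyl}).

Let $\mathsf h^D$ be $\mathsf h$ with a Dirichlet condition inserted at $y$. For a Schwartz function $\chi$ and any $b>0$,
\begin{equation}\label{rank}
\big\|\chi\big((\mathsf h-a)/b\big)-\chi\big((\mathsf h^D-a)/b\big)\big\|_1\le C_\chi .
\end{equation}
This is a standard argument of scattering theory \cite{Yafaev}. Write $\chi(u)=\sum_j\chi_j\,[(u-i)/(u+i)]^j$ with rapidly decreasing coefficients. The Cayley transforms of the two operators are unitaries whose difference has rank one. So their $j$th powers differ by at most $2|j|$ in trace norm.

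Let $T_0=(M+n_0(y))^{-2}$ and $T'=\max(T,T_0)$. We telescope $f_{T'}$ into the differences $f_b-f_{2b}$ with $b=T',2T',\dots$, stopping at the first $b\ge E$. Each difference is a dilation of one Schwartz function. So is the last term $f_b$ on the spectra of $\mathsf h-a$ and $\mathsf h^D-a$, which lie above $-CE$. There are at most $CL(y)$ terms. Thus Eq.~(\ref{rank}) proves Eq.~(\ref{decouple}) with $T'$ in place of $T$.

It remains to treat $T<T_0$. Then $E\asymp M$, $g\le1$, and $|f_T-f_{T_0}|(u)\le\chi(u/T_0)$ with $\chi=1/\cosh$. By Eq.~(\ref{rank}) it suffices to bound
\begin{equation}\label{bump}
\Tr\chi\big((\mathsf h_y-a)/T_0\big)=-\int\chi'(u)\,[Z(a+T_0u)-Z(a)]\,du .
\end{equation}
Equations (\ref{first}) and (\ref{Uprime}) give $|I|\le gn_0(y)+2\sqrt{2(\lambda+\mu)_+}$. Since the square root is H\"older continuous, $|S(a+T_0u)-S(a)|\le C(1+|u|)$, while $S(a)\le C(M+n_0(y))^2$. By Eq.~(\ref{sturm}), the expression (\ref{bump}) is at most $CL(y)$.
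\end{proof}

\subsection{Comparison with the jellium}

Let $Y_1^\pm>Y_2^\pm>\dots$ be the grand canonical free Fermi gas with one-particle Hamiltonian $\mathsf h$, temperature $T$ and chemical potential $\pm\eta$. Missing particles are placed at $-\infty$. This is the determinantal process with kernel $f_T(\mathsf h\mp\eta)$. Given its number of particles, its law is $\mathsf P[U]$ with all potentials equal to $U$.

\begin{lemma}\label{squeeze}
Let $d=\theta E^{-1/2}M^{-1/5}$. The jellium can be coupled with $Y^\pm$ so that, with probability tending to one, $Y_i^--d\le X_i\le Y_i^++d$ for all $i\le N$.
\end{lemma}

\begin{proof}
Let $\mathcal N^\pm(y)$ be the number of particles of $Y^\pm$ strictly to the right of $y$. Put $R^\pm(y)=\pm[n_0(y)-\mathcal N^\pm(y)]$ and $s=M^{-1/10}/2$, so that $sT\le\eta/2$. We have
\[
\av{\ee^{\mp s\mathcal N^\pm(y)}}=\det\big[1+(\ee^{\mp s}-1)\,\Pi_yf_T(\mathsf h\mp\eta)\Pi_y\big].
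\]
By Eq.~(\ref{decouple}), replacing the operator by $f_T(\mathsf h_y\mp\eta)$ changes the logarithm by at most $CsL(y)$. After this replacement the logarithm equals
\[
\mp\int_0^s\Tr f_T\big(\mathsf h_y\mp(\eta-s'T)\big)\,ds'\le\mp s\Tr f_T(\mathsf h_y\mp\eta/2).
\]
By Eqs.~(\ref{ideal}) and (\ref{scales}), $\pm(n_{\pm\eta/2}-n_0)\ge c(\eta/E)n_0\ge M^{-4/5}n_0$. Together with Eq.~(\ref{weyl}) this gives
\[
\ln\av{\ee^{sR^\pm(y)}}\le s\,[CL(y)-M^{-4/5}n_0(y)].
\]
Since $L(y)\le\ln M+n_0(y)/M$, for large $M$ we obtain
\begin{equation}\label{chernoff}
\av{\ee^{sR^\pm(y)}}\le2\exp\big(-\tfrac14M^{-9/10}n_0(y)\big).
\end{equation}

The right side decays with the depth $n_0(y)$, which is what makes the argument uniform in $N$. Take points $y_j$ with $n_0(y_j)=j$ for $j=1,\dots,N$, where $y_N=-\infty$. As $n_0$ and $\mathcal N^\pm$ are monotone, $\sup_y(R^\pm(y))_+\le1+\max_j(R^\pm(y_j))_+$. Summing Eq.~(\ref{chernoff}) over $j$ and using Jensen's inequality,
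\begin{equation}\label{sup}
\av{\sup_y\,(R^\pm(y))_+}\le CM^{1/10}\ln M .
\end{equation}
At $y=-\infty$, Eq.~(\ref{chernoff}) and $N\ge M$ show that the total particle numbers satisfy $N^-\le N\le N^+$ with probability tending to one.

Condition on $N^\pm$, and compare $Y^\pm$ with the chain $X^\pm$ of $N^\pm$ particles with spacings $g$. For this chain $V_i'(y)=y+g(i-1)$. By Eq.~(\ref{Uprime}), the mismatch in Lemma~\ref{compare} is
\[
U'(Y_i^\pm)-V_i'(Y_i^\pm)=g\,[n_0(Y_i^\pm)-\mathcal N^\pm(Y_i^\pm)].
\]
Averaging over $N^\pm$ and using Eqs.~(\ref{sup}) and (\ref{scales}), we find
\[
\av{\max_i\,(X_i^\pm-Y_i^\pm)_\pm}\le CgM^{1/10}\ln M\le C\theta E^{-1/2}M^{-7/30}\ln M=o(d).
\]
Finally, when $N^-\le N\le N^+$, monotonicity in the number of particles lets us arrange that $X_i^-\le X_i\le X_i^+$.
\end{proof}

It now suffices to show that $Y_1^+$ and $Y_1^-$ both have the limit claimed in Theorem~\ref{thm2}, on a scale $w\gg d$. We use
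\[
\Prob[Y_1^\pm\le y]=\det\big(1-\Pi_yf_T(\mathsf h\mp\eta)\Pi_y\big).
\]
Note that if $T/E^{1/3}$ is bounded, then $T\ll E$, and Eq.~(\ref{scales}) gives $\varphi\asymp E\asymp M$. Since $\varphi\le E$, it follows that $T/E^{1/3}$ is bounded in case (iv) and tends to infinity in case (v).

\subsection{The Tracy--Widom regime}

In case (iv) we have $\varphi\asymp E\asymp M$, $\theta\asymp\varphi^{1/3}$ and $g\le C\varphi^{-1/2}$. Put $w=2^{-1/2}\varphi^{-1/6}$, so that $d/w\to0$. Let $y_0>y_c$ be the zero of $U$. Since $P(0)=CT^{3/2}\le C\sqrt\varphi$, Eq.~(\ref{first}) gives $U'(y_0)^2=2\varphi+O(1)$. By convexity $n_0(y_0)\le P(0)/U'(y_0)\le C$. Hence, by Eq.~(\ref{Uprime}),
\begin{equation}
y_0=\sqrt{2\varphi}+O(\varphi^{-1/2})=\sqrt{2\varphi}+o(w).
\end{equation}

In the variable $t=(y-y_0)/w$, the operator $\varphi^{-1/3}\mathsf h$ becomes $\tilde{\mathsf h}=-\partial_t^2+\tilde U(t)$. Because $0\le U''\le1$,
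\[
\beta_Nt\le\tilde U(t)\le\beta_Nt+o(1)\,t^2,\qquad\beta_N\to1 .
\]
Thus $\tilde{\mathsf h}$ converges to the Airy operator $\mathsf a=-\partial_t^2+t$ on its core $C_c^\infty$, and so in the strong resolvent sense.

Fix $s$, and fix $b>0$ with $2b\tau<1$. We factor the rescaled kernel as
\[
G_N\,\psi_N(\tilde{\mathsf h})\,G_N^*,\qquad G_N=\Pi_s\,\ee^{-b\tilde{\mathsf h}},\qquad\psi_N(\lambda)=\ee^{2b\lambda}f_{\tau_N}(\lambda\mp\eta\varphi^{-1/3}).
\]
By the Feynman--Kac formula, the kernel of $G_N$ converges pointwise to that of $\Pi_s\ee^{-b\mathsf a}$. It is dominated by the sum of the kernels for the potentials $\beta t$ with $\beta=\frac12$ and $\beta=2$. These are proportional to $\exp[-(t-t')^2/4b-\beta b(t+t')/2]$, which is square integrable on $\{t>s\}$. So $G_N$ converges in Hilbert--Schmidt norm.

The functions $\psi_N$ are uniformly bounded, and they converge to $\ee^{2b\lambda}f_\tau(\lambda)$ locally uniformly away from $\lambda=0$. Since $\mathsf a$ has continuous spectrum, $\psi_N(\tilde{\mathsf h})$ converges strongly. The product therefore converges in trace norm to $\Pi_sf_\tau(\mathsf a)\Pi_s$. The generalised eigenfunctions of $\mathsf a$ are $\Ai(t-\lambda)$, so $f_\tau(\mathsf a)=K_\tau$. Hence $\Prob[Y_1^\pm\le y_0+ws]\to\mathcal A_\tau(s)$, which proves case (iv).

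\subsection{The Gumbel regime}

In case (v) we have $T^3/E\to\infty$, $\theta\sim T\to\infty$ and $g/\sqrt T\to0$. By Eq.~(\ref{scales}), $\nu\ge T\ln(1+\ee^{\varphi/T})\ge cM\to\infty$. Consequently $x_*^2\sim2T\ln\nu=2(\varphi+T\ln T)$, and $x_*^2/T^3\to0$. Moreover $\nu\le CM$ if $\mu\le T$, while $T\le E\le CM$ otherwise. In both cases $x_*^2\le CE\ln M$. Thus the scale $w=T/x_*$ satisfies $d/w\to0$.

Fix $s$ and define $y>y_c$ by $n_0(y)=\ee^{-s}$. We first locate $y$. If $U(y)/T$ stayed below a constant $A>0$ along a subsequence, Eq.~(\ref{first}) would give
\[
\ee^{-s}\ge\int_{AT}^{(A+1)T}\frac{\rho(-u)\,du}{\sqrt{2(u+\mu)}}\ge c\,\frac{T^{3/2}}{\sqrt E}\to\infty .
\]
Hence $U(y)/T\to\infty$, and $\rho(-U)\sim\sqrt{T/2\pi}\,\ee^{-U/T}$ uniformly on $[y,\infty)$. By Eq.~(\ref{Uprime}), $\ee^{-U(x)/T}$ is $\ee^{-x^2/2T}$ times a decreasing function, and $y\ge-g\ee^{-s}\ge-\sqrt T$. Comparison with the Gaussian gives
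\[
g\int_y^\infty n_0(x)\,dx=g\int_y^\infty(x-y)\,\rho(-U(x))\,dx\le Cg\sqrt T=o(T).
\]
So $U(x)=x^2/2-\varphi+o(T)$ uniformly on $[y,\infty)$. It follows that $\nu\,Q(y/\sqrt T)\to\ee^{-s}$, that is, $y=x_*+w(s+o(1))$.

Next we use the Feynman--Kac formula with $0\le U''\le1$. Jensen's inequality gives the lower bound, and the tangent line of $U$ the upper bound, in
\begin{equation}
\ee^{-b^2/12}\le\sqrt{2\pi b}\;\ee^{bU(x)}\,\ee^{-b\mathsf h}(x,x)\le \ee^{b^3U'(x)^2/24}.
\end{equation}
On $[y,\infty)$ we have $0\le U'(x)\le2x$, and $y^2/T^3\to0$. Taking $b=1/T$ and $b=2/T$ and integrating,
\[
\Tr\Pi_y\ee^{-\mathsf h/T}\to\ee^{-s},\qquad\Tr\Pi_y\ee^{-2\mathsf h/T}\le C\ee^{-U(y)/T}\to0 .
\]
Now $\ee^{-u/T}-\ee^{-2u/T}\le f_T(u)\le\ee^{-u/T}$ and $\eta/T\to0$. The operator $\mathcal K=\Pi_yf_T(\mathsf h\mp\eta)\Pi_y$ therefore satisfies
\begin{equation}\label{poisson}
\Tr\mathcal K\to\ee^{-s},\qquad\Tr\mathcal K^2\to0 .
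\end{equation}
Thus $\det(1-\mathcal K)\to\exp(-\ee^{-s})$. This proves case (v) and completes the proof of Theorem~\ref{thm2}.

\section{Distribution of the gap and of the next particles}

We finally prove Theorem~\ref{thm3}. Lemma~\ref{local} holds for every $k$. So $(\xi_1,\dots,\xi_k)/\sigma$ converges uniformly in $\gamma\ge\gamma_0$ and $T\in[0,\infty]$, and its limit is continuous in the parameters. This settles the harmonic trap at fixed $(g,T)$, as well as cases (i) and (ii). The couplings of Section~\ref{traps} control all the labels at once. They squeeze the joint distribution function between those for $g-\varepsilon$ and $g+\varepsilon$, which settles the other traps.

Lemma~\ref{squeeze} also controls all the labels. In cases (iv) and (v) it is thus enough to find the joint law of the numbers of particles of $Y^\pm$ in finitely many half-lines. Its generating function is $\det(1-\zeta\mathcal K)$, where $\mathcal K$ is the kernel restricted to the largest half-line and $0\le\zeta\le1$ is a step function. In case (iv), convergence in trace norm gives the generating function of the process with kernel $K_\tau$. In case (v), Eq.~(\ref{poisson}) holds for every $s$, so the determinant tends to $\exp(-\int\zeta(s)\ee^{-s}ds)$. This is the generating function of the Poisson process.

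\section{Conclusions}

We have found every limit law of the rightmost particle for spinless fermions with $1d$ Coulomb repulsion in a harmonic trap. The generic one is $F_{g,T}$. The law $F_\alpha$ of the classical jellium, the TW law and its finite temperature deformation, and the Gaussian and Gumbel laws all lie on the boundary of this family. At weak coupling the interaction enters only through the number $\varphi$. For the infinite system this is the free energy per particle of the ideal Fermi gas.

Several questions remain. We have no formula for $F_{g,T}$ as explicit as Eq.~(\ref{baxter}). The left tail in Eq.~(\ref{tails}) is only an upper bound, although in the classical limit its exponent becomes the value $|x|^3/24\alpha$ found in \cite{Dhar}. Universality with respect to the trap was proved only at fixed $g$ and $T$. It would also be interesting to follow the number of particles on the positive half-line from the classical law of \cite{Dhar} to the logarithmic fluctuations of the GUE. Lemma~\ref{compare} does not apply to bosons or to fermions with spin, and their edges are left open.

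\end{document}
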